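\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\wt}{\widetilde}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\vspace{0.1in}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{String Stability and Near Optimality of One-Step Platoon Centered MPC under Active Acceleration and Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platoon centered model predictive control (MPC) with diagonal weights has a decoupled linear closed loop while no constraint is active. In a platoon of $n$ vehicles, however, spacing errors of order $1/n$ already activate the acceleration limits. This paper analyzes the constrained closed loop, with constant desired spacing and no terminal conditions, when the leader keeps a constant speed strictly inside the speed limits. For the one-step MPC with arbitrary positive weights, bounded above and below independently of $n$, we prove two results with constants independent of $n$. First, the platoon is string stable: no spacing error or relative speed ever exceeds a constant times the largest initial error. Second, the infinite horizon cost is within a constant factor of the optimum, and the factor tends to one as the ratio of the optimal cost to the sum of the squared initial errors grows. Under acceleration and speed limits, both results hold for initial errors of any size. They also hold under the safety distance constraint if the desired spacing exceeds the safety distance at top speed and the initial errors are below a threshold independent of $n$. They extend to any horizon, with a square root term in the first bound, if the later stages have small weights and the spacing weights of all stages are proportional. A two-step example shows that without proportionality, bounded initial errors can open a gap of order $n$.
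\end{abstract}

\noindent\textit{Keywords}: Connected and autonomous vehicle, car following control, model predictive control, string stability, constrained optimal control

\section{Introduction}

Platooning of connected and autonomous vehicles (CAVs) aims at short and steady gaps in long strings of vehicles. Asymptotic stability for each fixed platoon length is not enough for this purpose, because transients may grow with the length. The relevant property is \emph{string stability} \cite{SH96}: small initial errors must stay small, uniformly in the number of vehicles. For constant spacing, this property is delicate even in linear models \cite{SPH04}.

In platoon centered control \cite{GSD16}, all accelerations are chosen jointly to optimize a cost of the whole platoon under acceleration, speed, and safety constraints. Shen, Kammara and Du \cite{SKD21} introduced a version that penalizes relative accelerations through diagonal weights, and showed how to compute it with communication between neighbors only. Their stability analysis treats the constraint free case, in which the closed loop splits into $n$ independent planar systems. Their sequel \cite{SKD21b} proves local input-to-state stability under nonlinear vehicle dynamics. The constraint free case says little about long platoons. If every gap is too large by $M$, the linear law asks the last vehicle for an acceleration of order $nM$, an instance of the peaking phenomenon of \cite{JFBD08}. Two basic questions therefore concern the saturated regime. Is the controller string stable? And does a short prediction horizon deliver the good platoon performance for which the approach was designed?

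Existing results do not answer these questions. In platoon MPC, string stability has been obtained by adding terminal conditions and further constraints to the optimization \cite{DC12,ZWA19}, by matching a string stable linear controller while the constraints are inactive \cite{KFF15}, or by a time gap spacing policy \cite{GTSJ22}. Outside MPC, convergence under saturation is proved in \cite{HT25} for specially composed consensus protocols. Bounds independent of $n$ under input limits are proved in \cite{TBB26} for a funnel controller, with speed dependent spacing and an additive offset. General estimates for MPC without terminal conditions \cite{BGW14,GR08} require a horizon that grows with the ratio of the optimal cost to the stage cost, and this ratio is at least of order $nM$ in the example above. For general constrained linear MPC, global stability is undecidable even at horizon one \cite{Lof26}. To our knowledge, no bound independent of $n$ was known for the controller of \cite{SKD21} with active constraints.

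This paper answers both questions for initial errors behind a leader of constant speed, without modifying the controller. The MPC problem is assumed to be solved exactly. Let $X_i(k)$ consist of the spacing error and the relative speed of the $i$th CAV at time $k$. Our contributions are the following, where $C$ does not depend on $n$.
\begin{itemize}
\item[(1)] Under acceleration and speed limits, the one-step MPC satisfies
\[
 \sup_{i,k}|X_i(k)|\le C\max_i|X_i(0)|
\]
for all weights in a fixed compact subset of $(0,\infty)$ (Theorem~\ref{thm:string}). The weights may differ between vehicles, and no tuning condition is needed. An initial error in a single gap is attenuated at least like the inverse square root of the distance along the platoon.

\item[(2)] The infinite horizon cost of the same controller satisfies
\[
 \Jcal_{\rm MPC}\le \Jcal_*+C\,|X(0)|_2\sqrt{\Jcal_*}\le C'\Jcal_*,
\]
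where $\Jcal_*$ is the optimal cost under the same limits (Theorem~\ref{thm:cost}). If every gap is too large by $M$, then $\Jcal_{\rm MPC}/\Jcal_*\le 1+C/\sqrt{nM}$. A one-step prediction is thus asymptotically optimal for a maneuver that lasts at least order $nM$ steps. This gives theoretical support to the numerical observation in \cite{SKD21} that longer horizons bring little improvement.

\item[(3)] Both results extend to any horizon, with an additional square root term in (1), if the later stages have small weights and the spacing weights of all stages are proportional. Without proportionality, an arbitrarily small second stage can turn bounded initial errors into a gap of order $n$ (Theorem~\ref{thm:example}).
\end{itemize}
The positive results remain valid under the safety distance constraint if the desired spacing exceeds the safety distance at top speed and the initial errors are below a threshold independent of $n$. In that case we prove that the safety constraint never affects the solution.

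The proofs use the fact that the acceleration and speed limits act on each vehicle separately, so that the optimality condition can be localized to any part of the platoon. We test it against three comparison controls, two of which use the future of the closed loop. This is in the spirit of the noncausal multipliers of Zames and Falb \cite{ZF68}, and the localization is modeled on energy estimates for partial differential equations on unbounded domains, e.g., \cite{GS01}. The cost bound also uses a classical property of the taut string \cite{DK01,SWBMW04}.

Section~\ref{sect:dynamics} describes the vehicles and their constraints, and Section~\ref{sect:MPC} the controller. Section~\ref{sect:energy} develops the energy estimates. String stability is proved in Section~\ref{sect:string} and near optimality in Section~\ref{sect:cost}. Section~\ref{sect:example} gives the two-step example, and Section~\ref{sect:conclusion} concludes.

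\section{Vehicle Dynamics and Constraints}\label{sect:dynamics}

We use the model of \cite{SKD21}. Vehicle $0$ is the leader, and vehicles $1,\ldots,n$ are CAVs. With sampling time $\tau>0$, their positions, speeds, and accelerations obey
\[
 x_i(k+1)=x_i(k)+\tau v_i(k)+\frac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k).
\]

\noindent{\bf State and control constraints.} Each CAV is subject to:
\begin{itemize}
\item[(i)] \underline{Acceleration limits}: $a_{\min}\le u_i\le a_{\max}$, where $a_{\min}<0<a_{\max}$;
\item[(ii)] \underline{Speed limits}: $v_{\min}\le v_i\le v_{\max}$;
\item[(iii)] \underline{Safety distance}: $x_{i-1}-x_i\ge h(v_i):=L+rv_i-\dfrac{(v_i-v_{\min})^2}{2a_{\min}}$, where $L,r>0$.
\end{itemize}
The function $h$ is increasing on $[v_{\min},v_{\max}]$. Let $\Delta$ be the desired constant spacing, and let $\mu:=\Delta-h(v_{\max})$ be its safety margin at top speed. We assume throughout:
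\begin{itemize}
\item[$\bf A.1$] The leader has a constant speed $v_0\in(v_{\min},v_{\max})$, and $v_i(0)\in[v_{\min},v_{\max}]$ for all $i$.
\end{itemize}

\noindent{\bf Normalization.} We take $\tau$ as the unit of time, which only rescales the limits and weights, and from now on measure all speeds relative to the leader. The limits become
\[
 u_i\in\Ucal:=[a_-,a_+],\qquad v_i\in\Vcal:=[v_-,v_+],\qquad a_-<0<a_+,\quad v_-<0<v_+.
\]
For $\psi\in\mathbb R^n$, let $(D\psi)_i:=\psi_{i-1}-\psi_i$ with $\psi_0:=0$. The spacing errors are $z_i:=x_{i-1}-x_i-\Delta$, the relative speeds are $y:=Dv$, and the relative accelerations are $w:=Du$. We call $X_i:=(z_i,y_i)$ the state of \emph{link} $i$, and write $|X|_2^2:=\sum_i|X_i|^2$ and $|X|_\infty:=\max_i|X_i|$. The vector $m:=z+y/2$ satisfies
\begin{equation}\label{eq:m}
 m(k+1)=m(k)+y(k+1),\qquad z(k+1)=\tfrac12\big(m(k)+m(k+1)\big).
\end{equation}
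Products of vectors are taken entrywise.

\section{Model Predictive Control for the CAV Platoon}\label{sect:MPC}

At time $k$, a \emph{plan} of horizon $p$ consists of speed vectors $V_1,\ldots,V_p\in\Vcal^n$ with $V_s-V_{s-1}\in\Ucal^n$, where $V_0:=v(k)$. It predicts the relative speeds $Y_s:=DV_s$ and the spacing errors
\begin{equation}\label{eq:Z}
 Z_s:=m(k)+\sum_{j=1}^{s-1}Y_j+\tfrac12Y_s .
\end{equation}
The objective function of \cite{SKD21} is
\begin{equation}\label{eq:MPC}
 J:=\frac12\sum_{s=1}^p\sum_{i=1}^n\Big(\alpha_i^sZ_{s,i}^2+\beta_i^sY_{s,i}^2+\zeta_i^s(Y_{s,i}-Y_{s-1,i})^2\Big).
\end{equation}
The \emph{limit constrained MPC} minimizes $J$ over all plans and sets $v(k+1)=V_1$. The \emph{full MPC}, which is the controller of \cite{SKD21}, also imposes the safety distance at each predicted stage. Since all $\zeta_i^s$ will be positive, $J$ is strictly convex and minimizers are unique. Unless stated otherwise, trajectories are those of the limit constrained MPC, which is always feasible. In Sections~\ref{sect:MPC}--\ref{sect:cost} we assume the following for some $\Lambda\ge1$:
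\begin{itemize}
\item[$\bf A.2$] The first stage weights $\alpha_i:=\alpha_i^1$, $\beta_i:=\beta_i^1$, $\zeta_i:=\zeta_i^1$ lie in $[1/\Lambda,\Lambda]$. If $p=1$, we set $\eps:=0$. If $p\ge2$, there are $\eps\in(0,1]$ and $\gamma_2,\ldots,\gamma_p\in[0,\Lambda]$ such that for all $i$ and all $s\ge2$,
\[
 \alpha_i^s=\eps\gamma_s\alpha_i,\qquad 0\le\beta_i^s\le\eps\Lambda,\qquad \eps/\Lambda\le\zeta_i^s\le\eps\Lambda .
\]
\end{itemize}

\noindent{\bf Constants.} The positive constants $C$, $c$, $\eps_0$, and those implied by $O(\cdot)$, depend only on $p,\Lambda,a_\pm,v_\pm$. In particular, they do not depend on $n$, $\eps$, $\Delta$, or the initial state. The values of $C$ and $c$ may change from line to line. Through Section~\ref{sect:cost} we assume $\eps\le\eps_0$, where $\eps_0$ will be lowered finitely many times. This is no restriction when $p=1$.

\gap

Our analysis follows the derivative of the first stage cost with respect to $Y_1$, namely
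\begin{equation}\label{eq:e}
 e(k):=\frac{\alpha}{2}z(k+1)+\beta y(k+1)+\zeta w(k)=d\,w(k)+\frac{\alpha}{2}\big(z(k)+y(k)\big)+\beta y(k),
\end{equation}
where $d:=\alpha/4+\beta+\zeta$. For $p=1$, the constraint free law is $e(k)=0$. At $z=M\mathbf 1$ and $y=0$ it gives $u_n=M\sum_i\alpha_i/(2d_i)$, which is the peaking mentioned in the introduction. In general, each link is a stable linear system driven by $e_i$.

\begin{lemma}\label{lem:link}
There is $\varrho\in(0,1)$, depending only on $\Lambda$, such that
\[
 |X_i(k)|\le C\Big(\varrho^k|X_i(0)|+\sum_{j<k}\varrho^{k-j}|e_i(j)|\Big).
\]
\end{lemma}

\begin{proof}
Solving (\ref{eq:e}) for $w_i(k)$ gives $X_i(k+1)=\wt A_iX_i(k)+(\frac12,1)^Te_i(k)/d_i$, where $\wt A_i$ is the one-step closed loop matrix of \cite[Section 5]{SKD21}. Its determinant is $\zeta_i/d_i\in(0,1)$. Its characteristic polynomial has the positive values $\alpha_i/(2d_i)$ at $1$ and $(2\beta_i+4\zeta_i)/d_i$ at $-1$. Hence $\wt A_i$ is Schur stable. These matrices range over a compact set, so $\|\wt A_i^k\|\le C\varrho^k$ uniformly.
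\end{proof}

\section{Localized Energy Estimates}\label{sect:energy}

Fix a link $i_0$ and $\lambda\in[0,1]$, and let $\varphi_i:=\exp(-\lambda|i-i_0|)$. No constant will depend on $i_0$ or $\lambda$. For $f,\psi\in\mathbb R^n$, with $f_{n+1}:=0$, define
\[
 \langle f,\psi\rangle:=\sum_{i=1}^n\varphi_if_i\psi_i,\qquad \|f\|^2:=\langle f,f\rangle,\qquad [f,\psi]:=\sum_{i=1}^n\varphi_i(f_i-f_{i+1})\psi_i .
\]
We write $\|f\|_\alpha^2:=\langle\alpha f,f\rangle$, similarly for $\beta$ and $\zeta$, and $\|X\|^2:=\|z\|^2+\|y\|^2$. Summation by parts gives
\[
 [f,\psi]=-\sum_if_i\,(D(\varphi\psi))_i=-\langle f,D\psi\rangle+\sum_if_i(\varphi_i-\varphi_{i-1})\psi_{i-1}.
\]
Since $|\varphi_i-\varphi_{i-1}|\le2\lambda\varphi_i$ and $\lambda\sum_i\varphi_i\le3$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:parts}
 \big|[f,\psi]+\langle f,D\psi\rangle\big|\le4\sqrt\lambda\,\|f\|\,|\psi|_\infty .
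\end{equation}
We apply this only to speeds, accelerations, and their differences, for which $|\psi|_\infty\le C$. Finally, let
\begin{gather*}
 A(k):=[e(k),u(k)],\qquad B(k):=[e(k),v(k+1)],\qquad q(k):=\|y(k+1)\|^2+\|w(k)\|^2,\\
 P(k):=|A(k)|+q(k)+\lambda,\qquad E(k):=P(k)+|B(k)| .
\end{gather*}
For $p=1$, the jump $e_i-e_{i+1}$ is the Lagrange multiplier of vehicle $i$. The quantity $E$ then controls the local total variation of $e$, and $P$ will turn out to be its dissipation.

\subsection{A Localized Optimality Condition}

Call $\xi\in\mathbb R^n$ \emph{admissible at time $k$} if $u(k)+\xi\in\Ucal^n$ and $v(k+1)+\xi\in\Vcal^n$. Let $\kappa:=(v_+-v_-)/\min(a_+,-a_-)$.

\begin{lemma}\label{lem:admissible}
For any $\wt v\in\Vcal^n$, the following vectors are admissible at time $k$:
\[
 -u(k),\qquad \frac{u(k+1)-u(k)}{2},\qquad \frac{\wt v-v(k+1)-\kappa u(k)}{1+\kappa}.
\]
\end{lemma}

\begin{proof}
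The resulting accelerations are $0$, $\frac12(u(k)+u(k+1))$, and $(\wt v-v(k))/(1+\kappa)$. The resulting speeds are $v(k)$, $\frac12(v(k)+v(k+2))$, and $(\wt v+\kappa v(k))/(1+\kappa)$. All of them respect the limits.
\end{proof}

\begin{lemma}\label{lem:VI}
If $\xi$ is admissible at time $k$, then
\[
 [e(k),\xi]\le C\eps\big(P(k)+\sqrt{P(k)}\,\|D\xi\|\big).
\]
Moreover, the optimal plan at time $k$ satisfies $\|Y_s-Y_1\|^2\le CP(k)$ for $s=1,\ldots,p$.
\end{lemma}

\begin{proof}
We omit the argument $k$. Let $V$ be the optimal plan, and let $f_{s,i}:=\partial J/\partial Y_{s,i}$ at this plan. The constraints are convex and separate across vehicles, and $0<\varphi_i\le1$. Hence $V+\varphi(\wt V-V)$ is a plan whenever $\wt V$ is, and first order optimality gives
\begin{equation}\label{eq:opt}
 \sum_{s=1}^p[f_s,\wt V_s-V_s]\le0\qquad\text{for every plan }\wt V.
\end{equation}
If $p=1$, then $f_1=e$ and the lemma follows.

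Let $p\ge2$. Put $\delta_s:=Y_s-Y_1$, $\omega^2:=\sum_s\|\delta_s\|^2$, and $\Omega^2:=q+\lambda+\omega^2$. At the constant plan $(V_1,\ldots,V_1)$, we have $\alpha_iZ_{s,i}=2e_i+O(|Y_{1,i}|+|w_i|)$ for all $s$. By (\ref{eq:Z}) and {\bf A.2}, the derivative $\partial J/\partial Y_{s,i}$ at that plan is therefore $\theta_se_i+O(\eps(|Y_{1,i}|+|w_i|))$, where
\[
 \theta_1:=1+2\eps\sum_{j\ge2}\gamma_j,\qquad \theta_s:=\eps\Big(\gamma_s+2\sum_{j>s}\gamma_j\Big)\quad(s\ge2).
\]
These numbers do not depend on $i$, which is the only use of proportionality. Passing from the constant plan to $V$ adds $H_i(\delta_{s,i})_{s=1}^p$ to the gradient of link $i$. Because $\delta_1=0$, we may take $H_i$ to be the Hessian of the stages $s\ge2$ alone. Its norm is $O(\eps)$, and its quadratic form at $(\delta_{s,i})_s$ is at least $\sum_{s\ge2}\zeta_i^s(\delta_{s,i}-\delta_{s-1,i})^2\ge c\eps\sum_s\delta_{s,i}^2$. Consequently,
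\begin{equation}\label{eq:split}
 f_s=\theta_se+\eta_s,\qquad \|\eta_s\|\le C\eps\Omega,\qquad \sum_s\langle\eta_s,\delta_s\rangle\ge c\eps\omega^2-C\eps q .
\end{equation}

We next extend an admissible $\xi$ to a change of the whole plan. Let $\Pi$ be the projection onto $\Vcal$, and define
\[
 \Gamma_i(\sigma):=\theta_1\sigma+\sum_{s\ge2}\theta_s\big(\Pi(V_{s,i}+\sigma)-V_{s,i}\big).
\]
This continuous function vanishes at $0$ and has slope at least $1$. Thus $\Gamma_i(\sigma_i)=\xi_i$ has a unique solution, which lies between $0$ and $\xi_i$. Set $\wt V_{s,i}:=\Pi(V_{s,i}+\sigma_i)$. Then $\wt V_{1,i}=V_{1,i}+\sigma_i$ respects the first stage limits. The later limits hold because $\Pi$ is nondecreasing and $1$-Lipschitz and $0\in\Ucal$. So $\wt V$ is a plan, and $\sum_s\theta_s(\wt V_s-V_s)=\xi$.

For $i\ge2$ we have $|\Gamma_i-\Gamma_{i-1}|\le C\sum_s|Y_{s,i}|$, whence $|\sigma_{i-1}-\sigma_i|\le|(D\xi)_i|+C\sum_s|Y_{s,i}|$. Also $|\sigma_1|\le|\xi_1|$. It follows that $\|D(\wt V_s-V_s)\|\le\|D\xi\|+C\Omega$. By (\ref{eq:parts}), (\ref{eq:opt}) and (\ref{eq:split}),
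\begin{equation}\label{eq:pre}
 [e,\xi]\le-\sum_s[\eta_s,\wt V_s-V_s]\le C\eps\,\Omega\,(\Omega+\|D\xi\|).
\end{equation}

It remains to show $\omega^2\le CP$. Let $\Theta:=\sum_{s\ge2}\theta_s\le C\eps$, and write $\sum_s\theta_s(V_s-V_1)=\Theta(\wt v-V_1)$ with $\wt v$ a convex combination of $V_2,\ldots,V_p$. Then $\|D\wt v\|\le C\Omega$. Applying (\ref{eq:pre}) to the third vector of Lemma~\ref{lem:admissible} gives $[e,\wt v-V_1]\le\kappa A+C\eps\Omega^2$. Now (\ref{eq:opt}) with the constant plan yields
\[
 -\sum_s[\eta_s,V_s-V_1]\le\Theta\,[e,\wt v-V_1]\le C\eps\big(|A|+\eps\Omega^2\big).
\]
By (\ref{eq:parts}), (\ref{eq:split}) and Young's inequality, the left side is at least $c\eps\omega^2-C\eps(q+\lambda)$. Hence $\omega^2\le CP+C\eps\omega^2$, and the claim follows for small $\eps_0$.
\end{proof}

Together, the two lemmas give, for all $k$ and all $\wt v\in\Vcal^n$,
\begin{align}
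 A(k)&\ge-C\eps P(k),\label{eq:I1}\\
 [e(k),u(k+1)]&\le A(k)+C\eps\big(P(k)+P(k+1)\big),\label{eq:I2}\\
 [e(k),\wt v-v(k+1)]&\le\kappa A(k)+C\eps\big(P(k)+\sqrt{P(k)}\,\|D\wt v\|\big).\label{eq:I3}
\end{align}
For small $\eps_0$, (\ref{eq:I1}) and the case $\wt v=0$ of (\ref{eq:I3}) imply
\begin{equation}\label{eq:signs}
 P(k)\le2\big(A(k)+q(k)+\lambda\big),\qquad E(k)\le B(k)+CP(k).
\end{equation}

\subsection{Two Energy Estimates}

The first estimate bounds the growth of $E$ by a constant factor, apart from a leak of order $\lambda$ per step that is caused by the localization.

\begin{proposition}\label{prop:variation}
For all integers $0\le k_0\le k_1$,
\[
 E(k_1)+\sum_{k=k_0}^{k_1}P(k)\le C\big(E(k_0)+\lambda(k_1-k_0)\big).
\]
\end{proposition}

\begin{proof}
Sums and maxima over $k$ range over $k_0\le k\le k_1$ unless indicated otherwise. Put
\[
 \Sigma:=\sum_kP(k),\qquad \ell:=\lambda(k_1-k_0+1)\le\Sigma,\qquad R:=P(k_0)+\eps\Sigma+\sqrt{\ell\Sigma}.
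\]
The increments of $e$ do not involve the spacing errors: for $k\ge1$,
\begin{equation}\label{eq:g}
 g(k):=e(k)-e(k-1)=\frac\alpha4\big(y(k)+y(k+1)\big)+\beta w(k)+\zeta\big(w(k)-w(k-1)\big).
\end{equation}
In particular, $\|g(k)\|^2\le C(P(k-1)+P(k))$, and hence $\sum_{k=k_0+1}^{k_1}\sqrt\lambda\,\|g(k)\|\le CR$.

\emph{Step 1: the relative accelerations.} Let
\[
 F(k):=A(k)+\tfrac14\|y(k+1)\|_\alpha^2+\tfrac12\|w(k)\|_\zeta^2+\lambda .
\]
By (\ref{eq:I1}), $cP(k)\le F(k)\le CP(k)$ for small $\eps_0$. Since $w(k)=y(k+1)-y(k)$, (\ref{eq:g}) gives
\[
 \langle g(k),w(k)\rangle\ge\tfrac14\big(\|y(k+1)\|_\alpha^2-\|y(k)\|_\alpha^2\big)+\|w(k)\|_\beta^2+\tfrac12\big(\|w(k)\|_\zeta^2-\|w(k-1)\|_\zeta^2\big).
\]
Write $A(k)=[e(k-1),u(k)]+[g(k),u(k)]$. Applying (\ref{eq:I2}) to the first term and (\ref{eq:parts}) to the second, we obtain
\[
 F(k)+\|w(k)\|_\beta^2\le F(k-1)+C\eps\big(P(k-1)+P(k)\big)+C\sqrt\lambda\,\|g(k)\| .
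\]
Summation gives
\begin{equation}\label{eq:step1}
 \max_kP(k)+\sum_k\|w(k)\|^2\le CR .
\end{equation}

\emph{Step 2: the sum of $A$.} This step expresses that a vehicle cannot stay at an acceleration limit for long. Let $T:=\lceil\kappa\rceil+1$. For $k_0\le k\le k_1-T$, take $\wt v=v(k+T+1)$ in (\ref{eq:I3}). Then $\wt v-v(k+1)=\sum_{j=1}^Tu(k+j)$ and $\|D\wt v\|^2\le P(k+T)$, so
\[
 \sum_{j=1}^TA(k+j)\le\kappa A(k)+C\eps\big(P(k)+P(k+T)\big)+\sum_{j=1}^T[e(k+j)-e(k),u(k+j)] .
\]
By (\ref{eq:parts}) and (\ref{eq:g}), the last sum is at most
\[
 C\Big(\sum_{j=0}^TP(k+j)\Big)^{1/2}\Big(\sqrt\lambda+\sum_{j=1}^T\|w(k+j)\|\Big).
\]
Sum over these $k$, and use the Cauchy--Schwarz inequality and (\ref{eq:step1}). Completing the sums of $A$ on both sides to the range $[k_0,k_1]$ adds a bounded number of terms, each of size at most $CR$. Since $T-\kappa\ge1$, we conclude that
\begin{equation}\label{eq:step2}
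 \sum_kA(k)\le C\big(R+\sqrt{R\Sigma}\big).
\end{equation}
If $k_1-k_0<T$, this follows directly from (\ref{eq:step1}).

\emph{Step 3: the relative speeds.} We have $B(k)=B(k-1)+A(k)+[g(k),v(k)]$. Further, $g(k)=\frac\alpha2y(k)+d\,w(k)-\zeta w(k-1)$, so that
\[
 \langle g(k),y(k)\rangle\ge c\,q(k)-C\big(\|w(k)\|^2+\|w(k-1)\|^2\big).
\]
Summing over $k_0<k\le k_1$ and using (\ref{eq:parts}), (\ref{eq:step1}) and (\ref{eq:step2}), we get
\[
 B(k_1)+c\sum_kq(k)\le C\big(E(k_0)+R+\sqrt{R\Sigma}\big).
\]
Combine this with (\ref{eq:signs}), (\ref{eq:step1}), (\ref{eq:step2}) and $\ell\le R$ to obtain $E(k_1)+\Sigma\le C(E(k_0)+R+\sqrt{R\Sigma})$. Young's inequality absorbs the last term, and leaves
\[
 E(k_1)+\Sigma\le C\big(E(k_0)+\eps\Sigma+\sqrt{\ell\Sigma}\big).
\]
For small $\eps_0$, a second absorption gives $E(k_1)+\Sigma\le C(E(k_0)+\ell)$. This proves the proposition, because $\lambda\le E(k_0)$.
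\end{proof}

The second estimate shows that $E$ is in turn the dissipation of the quadratic energy. Let
\[
 G(t):=\frac{\|X(0)\|^2}{t+1}+\lambda(t+1).
\]

\begin{proposition}\label{prop:energy}
For every integer $t\ge0$,
\[
 \|m(t)\|^2+\sum_{k=0}^tE(k)\le C(t+1)G(t),\qquad E(t)\le CG(t).
\]
\end{proposition}

\begin{proof}
By (\ref{eq:e}) and (\ref{eq:parts}),
\[
 A(0)\le-c\|w(0)\|^2+C\big(\|X(0)\|^2+\lambda\big),\qquad E(0)\le C\big(\|w(0)\|^2+\|X(0)\|^2+\lambda\big).
\]
For small $\eps_0$, these and (\ref{eq:I1}) give $\|w(0)\|^2+E(0)\le C(\|X(0)\|^2+\lambda)$. Proposition~\ref{prop:variation} then yields $\sum_{k\le t}P(k)\le C(t+1)G(t)$.

By (\ref{eq:m}) and (\ref{eq:e}), we have $\|e(k)\|^2\le C(\|m(k)\|^2+q(k))$ and
\[
 \langle e(k),y(k+1)\rangle=\tfrac14\big(\|m(k+1)\|_\alpha^2-\|m(k)\|_\alpha^2\big)+O(q(k)).
\]
Applying (\ref{eq:parts}) to $B(k)$ and using (\ref{eq:signs}), we find
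\[
 \tfrac14\|m(k+1)\|_\alpha^2+E(k)\le\tfrac14\|m(k)\|_\alpha^2+CP(k)+C\sqrt\lambda\,\|m(k)\| .
\]
With $Q:=\max_{k\le t+1}\|m(k)\|^2$, summation gives $Q+\sum_{k\le t}E(k)\le C(t+1)\big(G(t)+\sqrt{\lambda Q}\big)$. The first claim follows by Young's inequality. For the second, average the bound $E(t)\le C(E(k)+\lambda t)$ of Proposition~\ref{prop:variation} over $k=0,\ldots,t$.
\end{proof}

\section{String Stability of the Closed Loop Dynamics}\label{sect:string}

We measure the initial error seen from link $i$ by its largest root mean square over the windows centered at $i$:
\[
 M_i^2:=\sup_{l\in\mathbb Z_+}\frac1{2l+1}\sum_{1\le j\le n,\ |j-i|\le l}|X_j(0)|^2 .
\]
Clearly, $|X_i(0)|\le M_i\le M:=|X(0)|_\infty$.

\begin{theorem}\label{thm:string}
There are $C,\eps_0>0$, depending only on $p,\Lambda,a_\pm,v_\pm$, such that the following hold for every $n$ under {\bf A.1} and {\bf A.2} with $\eps\le\eps_0$. (Recall that $\eps=0$ if $p=1$.)
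\begin{itemize}
\item[(1)] Every trajectory of the limit constrained MPC satisfies
\[
 \sup_{k\ge0}|X_i(k)|\le C\big(M_i+\eps\sqrt{M_i}\big),\qquad i=1,\ldots,n.
\]
Moreover, $\sup_k|X(k)|_2\le C|X(0)|_2$, and $X(k)\to0$ as $k\to\infty$.
\item[(2)] Suppose that $C(M+\sqrt M)\le\mu$, or that $p=1$ and $CM\le\mu$. Then the full MPC is feasible at all times and generates the same trajectory.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Fix a link $i$ and a time $t$, and take $i_0=i$. Let $b:=\min(v_+,-v_-)$. Let $\wt v$ have the entries $\pm b$ at the indices $j\ge i$, with a common sign, and $0$ elsewhere. Then $\|D\wt v\|=b$ and $-\langle e(t),D\wt v\rangle=\pm b\,e_i(t)$. By (\ref{eq:parts}) and (\ref{eq:I3}),
\[
 |e_i(t)|\le C\big(E(t)+\eps\sqrt{E(t)}+\sqrt\lambda\,\|e(t)\|\big).
\]
Proposition~\ref{prop:energy} gives $E(t)\le CG(t)$ and $\lambda\|e(t)\|^2\le C\lambda(t+1)G(t)\le CG(t)^2$. Hence
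\begin{equation}\label{eq:point}
 |e_i(t)|\le C\big(G(t)+\eps\sqrt{G(t)}\big)\qquad\text{for every }\lambda\in[0,1].
\end{equation}

We now choose $\lambda$ depending on $t$. If $M_i=0$, then $X(0)=0$ and the platoon stays at rest relative to the leader. Suppose $0<M_i\le t+1$, and let $\lambda:=M_i/(t+1)$. The weight $\varphi$ is a positive combination of indicator functions of windows centered at $i$. Therefore
\[
 \|X(0)\|^2\le M_i^2\sum_{j\in\mathbb Z}\exp(-\lambda|j|)\le\frac{3M_i^2}{\lambda},
\]
and so $G(t)\le4M_i$. If instead $M_i>t+1$, the speed limits give directly $|e_i(t)|\le C(|z_i(0)|+t+1)\le CM_i$. In all cases $|e_i(t)|\le C(M_i+\eps\sqrt{M_i})$, and Lemma~\ref{lem:link} gives the first bound.

Next take $\lambda=0$, so that $G(t)=|X(0)|_2^2/(t+1)$. Proposition~\ref{prop:energy} gives the bound on $|X(k)|_2$. By (\ref{eq:point}), $e(t)\to0$, and then $X(k)\to0$ by Lemma~\ref{lem:link}.

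(2) Consider the optimal plan at time $t$. If $0<M_i\le t+1$, Lemma~\ref{lem:VI} with the above choice of $\lambda$ gives $|Y_{s,i}-Y_{1,i}|\le C\sqrt{E(t)}\le C\sqrt{M_i}$. If $M_i>t+1$, the same bound follows from the speed limits. By (\ref{eq:Z}) and part (1), $|Z_{s,i}|\le C(M+\sqrt M)$ for all $s$ and $i$, and $|Z_{1,i}|\le CM$ when $p=1$. Under the hypothesis, every predicted spacing is thus at least $\Delta-\mu=h(v_{\max})$. The plan satisfies the safety constraints, and so it is also the unique solution of the full MPC.
\end{proof}

\begin{remark}\rm
If $\mu>0$, the full MPC is thus string stable in the sense of \cite{SH96}. Its region of attraction contains a ball in the maximum norm whose radius does not depend on $n$, intersected with the speed limits. If only link $j$ has an initial error, then $M_i=|X_j(0)|/\sqrt{2|i-j|+1}$, which gives the attenuation stated in the introduction.
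\end{remark}

\begin{remark}\rm
The weights used for $p=1$ in \cite[Section 6]{SKD21} satisfy {\bf A.2}. The physical parameters there give $h(v_{\max})\approx52.5$\,m and $\Delta=50$\,m. Part (2) therefore needs a slightly larger spacing, or the top speed $26.9$\,m/s in place of $27.78$\,m/s. The weights used there for $p\ge2$ are small in the later stages but only approximately proportional, and they are not covered by the theorem.
\end{remark}

\section{Near Optimality of the Closed Loop Dynamics}\label{sect:cost}

In this section $\lambda=0$, so that all norms are unweighted in space and $[f,\psi]=-\langle f,D\psi\rangle$. The infinite horizon cost of a trajectory is
\[
 \Jcal:=\frac12\sum_{k=0}^\infty\Big(\|z(k+1)\|_\alpha^2+\|y(k+1)\|_\beta^2+\|w(k)\|_\zeta^2\Big).
\]
Let $\Jcal_{\rm MPC}$ be its value on the closed loop. Let $\Jcal_*$ be its infimum over all trajectories that have the same initial state and respect the acceleration and speed limits. We compare both with
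\[
 N(m,\rho):=\min_{\psi\in\Vcal^n}\|m+\rho D\psi\|_\alpha^2,\qquad \rho\ge0,
\]
the least spacing cost that can be reached in time $\rho$ under the speed limits alone. It is nonincreasing in $\rho$, and it vanishes for large $\rho$ since $D$ is invertible. For $v\in\Vcal^n$, define
\[
 \Phi(f,v):=\max_{\wt v\in\Vcal^n}[f,\wt v-v]=\sum_i\max\big\{(f_i-f_{i+1})(v_+-v_i),\ (f_i-f_{i+1})(v_--v_i)\big\}\ge0 .
\]
The problem defining $N$ is a weighted taut string problem. The next lemma is a weighted form of the known fact that total variation regularization in one dimension only shrinks jumps; see \cite{DK01,SWBMW04} for background.

\begin{lemma}\label{lem:taut}
Let $\rho>0$, let $\psi$ attain $N(m,\rho)$, and let $\pi:=m+\rho D\psi$. Then $\Phi(\alpha\pi,\psi)=0$, and $\Phi(\alpha\pi,v)\le\Phi(\alpha m,v)$ for all $v\in\Vcal^n$.
\end{lemma}

\begin{proof}
The first statement is the optimality condition for $\psi$. Suppose $(\alpha\pi)_i>(\alpha\pi)_{i+1}$. Then $\psi_i=v_+$, so $\pi_i\le m_i$ and, if $i<n$, $\pi_{i+1}\ge m_{i+1}$. Thus $(\alpha m)_i-(\alpha m)_{i+1}\ge(\alpha\pi)_i-(\alpha\pi)_{i+1}$. Negative jumps are symmetric. The second statement now follows term by term.
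\end{proof}

The following lemma shows that a closed loop step loses at most $CP(k)$ against the best motion under the speed limits, however far ahead the result is evaluated.

\begin{lemma}\label{lem:step}
For all $k\ge0$ and $\rho\ge1$,
\[
 \|m(k+1)\|_\alpha^2\le N(m(k+1),1)+CE(k),\qquad N(m(k+1),\rho)\le N(m(k),\rho+1)+CP(k).
\]
\end{lemma}

\begin{proof}
Write $m':=m(k+1)$ and $v:=v(k+1)$, and omit the argument $k$ in $e,B,P,E$. Let $\psi_1$ attain $N(m',1)$, and let $\pi_1:=m'+D\psi_1$. By (\ref{eq:e}), $\|\alpha m'-2e\|\le C\sqrt P$. Hence $[\alpha m',v]\le2B+CP$, and (\ref{eq:I3}) gives
\[
 [\alpha m',\psi_1-v]\le C\big(P+\sqrt P\,\|D\psi_1\|\big).
\]
By Young's inequality,
\[
 \|m'\|_\alpha^2-N(m',1)=2[\alpha m',\psi_1]-\|D\psi_1\|_\alpha^2\le CE,
\]
which is the first claim. In the same way, since $\Phi(\alpha\pi_1,\psi_1)=0$,
\[
 \Phi(\alpha\pi_1,v)=[\alpha\pi_1,\psi_1-v]=[\alpha m',\psi_1-v]-\|D\psi_1\|_\alpha^2+\langle\alpha D\psi_1,Dv\rangle\le CP .
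\]

Let $\psi_2$ attain $N(\pi_1,\rho-1)$, taking $\psi_2:=\psi_1$ if $\rho=1$. Put $\xi:=\psi_1+(\rho-1)\psi_2\in\rho\Vcal^n$ and $\pi:=m'+D\xi$. Then $\|\pi\|_\alpha^2\ge N(m',\rho)$. Lemma~\ref{lem:taut} shows that
\[
 \Phi(\alpha\pi,\psi_1)=\Phi(\alpha\pi,\psi_2)=0,\qquad \Phi(\alpha\pi,v)\le CP.
\]
With $\Phi_0:=\max_{\wt v\in\Vcal^n}[\alpha\pi,\wt v]$, this means that $[\alpha\pi,\xi]=\rho\Phi_0$ and $[\alpha\pi,v]\ge\Phi_0-CP$. For any $\xi'\in(\rho+1)\Vcal^n$ we have $[\alpha\pi,\xi']\le(\rho+1)\Phi_0$ and, by (\ref{eq:m}), $m(k)+D\xi'=\pi+D(\xi'-\xi-v)$. Therefore
\[
 \|m(k)+D\xi'\|_\alpha^2\ge\|\pi\|_\alpha^2+2[\alpha\pi,\xi+v-\xi']\ge N(m',\rho)-CP .
\]
Minimizing over $\xi'$ proves the second claim.
\end{proof}

\begin{theorem}\label{thm:cost}
Assume {\bf A.1} and {\bf A.2} with $\eps\le\eps_0$. For every $n$ and every initial state, the limit constrained MPC satisfies
\[
 \Jcal_{\rm MPC}\le\Jcal_*+C\,|X(0)|_2\sqrt{\Jcal_*}\le C'\Jcal_*,
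\]
where $C$ and $C'$ depend only on $p,\Lambda,a_\pm,v_\pm$. Under the hypothesis of Theorem~\ref{thm:string}(2), the same holds for the full MPC, whether or not the safety constraint is included in the definition of $\Jcal_*$.
\end{theorem}

\begin{proof}
We may assume $X(0)\ne0$. Let $N_0(\rho):=N(m(0),\rho)$. On any trajectory that respects the speed limits, (\ref{eq:m}) shows that $z(k+1)\in m(0)+(k+1)D\Vcal^n$. Also, $X_i(0)$ is a fixed linear function of $X_i(1)$ and $w_i(0)$. Hence
\begin{equation}\label{eq:lower}
 2\Jcal_*\ge\sum_{t=1}^\infty N_0(t),\qquad \Jcal_*\ge c\,|X(0)|_2^2 .
\end{equation}

For integers $0\le j<t$, repeated use of Lemma~\ref{lem:step}, followed by Proposition~\ref{prop:variation}, gives
\[
 \|m(t)\|_\alpha^2\le N(m(j),t-j+1)+CE(t-1)+C\sum_{k=j}^{t-1}P(k)\le N(m(j),t-j+1)+CE(j).
\]
The first $j$ steps can be undone in a time proportional to $j$. Indeed, let $\chi:=(v_+-v_-)/\min(v_+,-v_-)$, so that $-\Vcal\subseteq(\chi-1)\Vcal$. Since $m(j)\in m(0)+jD\Vcal^n$, we have $N(m(j),\rho+(\chi-1)j)\le N_0(\rho)$ for all $\rho\ge0$. Fix $\vartheta\in(0,\frac12]$ and take $j:=\lfloor\vartheta t/\chi\rfloor$. Then
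\[
 \|m(t)\|_\alpha^2\le N_0\big(1+(1-\vartheta)t\big)+CE\big(\lfloor\vartheta t/\chi\rfloor\big),\qquad t\ge1 .
\]

We sum this inequality over $t$. Since $N_0$ is nonincreasing,
\[
 \sum_{t\ge1}N_0\big(1+(1-\vartheta)t\big)\le\frac1{1-\vartheta}\int_1^\infty N_0(\rho)\,d\rho\le(1+2\vartheta)\sum_{t\ge1}N_0(t)<\infty .
\]
Each value of $j$ occurs at most $1+\chi/\vartheta$ times, and $\sum_kE(k)\le C|X(0)|_2^2$ by Proposition~\ref{prop:energy}. The latter bound also controls the terms of $\Jcal_{\rm MPC}$ that involve $y$ and $w$. Finally, $\|z(k+1)\|_\alpha^2\le\frac12(\|m(k)\|_\alpha^2+\|m(k+1)\|_\alpha^2)$. Thus $\Jcal_*\le\Jcal_{\rm MPC}<\infty$, and by (\ref{eq:lower}),
\[
 \Jcal_{\rm MPC}\le(1+2\vartheta)\Jcal_*+\frac C\vartheta\,|X(0)|_2^2 .
\]
By (\ref{eq:lower}) again, we may choose $\vartheta=c|X(0)|_2/\sqrt{\Jcal_*}\le\frac12$, and both inequalities follow. Adding the safety constraint can only increase $\Jcal_*$, which gives the last statement.
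\end{proof}

\begin{remark}\rm
Let $\bar z\ne0$ be the mean of the initial spacing errors. The sum $\sum_iz_i$ changes by at most $v_+-v_-$ per step. On any trajectory it therefore keeps half of its size for a time of order $n|\bar z|$, so that $\Jcal_*\ge c\,n^2|\bar z|^3$. Theorem~\ref{thm:cost} gives
\[
 \frac{\Jcal_{\rm MPC}}{\Jcal_*}\le1+\frac{C\,|X(0)|_\infty}{\sqrt{n|\bar z|^3}} .
\]
When a long platoon changes all its gaps by a fixed amount, no longer horizon or terminal cost can improve on the one-step MPC by more than a fraction $O(n^{-1/2})$ of the cost.
\end{remark}

\section{Loss of the Uniform Bound for a Two-Step Horizon}\label{sect:example}

We finally show that the factors $\gamma_s$ in {\bf A.2} cannot be allowed to depend on the vehicle. Let $p=2$, $\Ucal=[-6,2]$, and $\Vcal=[-7,1]$; for instance, $\tau=1$\,s and $(v_{\min},v_0,v_{\max})=(20,27,28)$\,m/s. For $0<\eps\le1/10$, take $\beta_i^1=\zeta_i^1=1$, $\beta_i^2=\zeta_i^2=\eps$, and
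\[
 (\alpha_i^1,\alpha_i^2)=(2,\,0)\ \text{ for even }i,\qquad (\alpha_i^1,\alpha_i^2)=(2-10\eps,\,4\eps)\ \text{ for odd }i .
\]
These weights satisfy {\bf A.2} with $\Lambda=4$, except that $\gamma_2$ depends on the parity of $i$. The constraint free closed loop is Schur stable by \cite[Section 5]{SKD21}. With the constraints, neighboring vehicles keep planning opposite maneuvers for the second stage, which they never execute. Meanwhile they all drive more slowly than the leader.

\begin{theorem}\label{thm:example}
There is an absolute constant $C_0$ with the following property. Let $M\ge C_0/\eps$, $\mu\ge0$, $n\ge3$, and $K:=\lfloor(n-1)/2\rfloor$. With the above weights and the initial state $z(0)=M\mathbf 1$, $v(0)=0$, both the limit constrained MPC and the full MPC give
\[
 z_1(K)\ge\frac{\eps K}{5}-1 .
\]
\end{theorem}

\begin{proof}
We first derive a local rule. Suppose that at time $k$ we have $i<n$, $v_i(k)\ge-1$, and $m_i\ge m_{i+1}\ge M$. For large $C_0$, the safety constraints of links $i$ and $i+1$ hold for every plan. By first order optimality, the plan of vehicle $i$ maximizes $\nu_1V_{1,i}+\nu_2V_{2,i}$ under its limits, where $\nu_s:=f_{s,i}-f_{s,i+1}$ and $f_{s,i}=\partial J/\partial Y_{s,i}$ at the optimum. By (\ref{eq:Z}),
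\[
 f_{1,i}=\big(\tfrac12\alpha_i^1+\alpha_i^2\big)m_i+O(1),\qquad f_{2,i}=\tfrac12\alpha_i^2m_i+O(1).
\]
Hence $\nu_1$ and $\nu_1+\nu_2$ are, in some order, $m_i-m_{i+1}\pm\eps m_j+O(1)$, where $j$ is the odd index among $i$ and $i+1$. Maximize first over $V_{2,i}\in[\max(V_{1,i}-6,-7),\ \min(V_{1,i}+2,1)]$. The result is a function of $V_{1,i}$ with slope $\max(\nu_1,\nu_1+\nu_2)$ to the left of $-1$ and slope $\min(\nu_1,\nu_1+\nu_2)$ to the right. The speed $-1$ can be reached in one step. Therefore, for large $C_0$,
\begin{equation}\label{eq:rule}
 v_i(k+1)\ge-1,\qquad\text{with equality if }\ m_i(k)\le(1+\eps/2)\,m_{i+1}(k).
\end{equation}

Let $S_i(k):=\sum_{j=1}^k(v_i(j)+1)$. Then $S_0(k)=k$ and $m_i(k)=M+S_{i-1}(k)-S_i(k)$. By (\ref{eq:rule}) and induction on $k\ge1$, we have $v_i(1)=\cdots=v_i(k)=-1$ whenever $k\le i\le n-k$. In particular, $S_K(k)=S_{K+1}(k)=0$ and $m_{K+1}(k)=M$ for $k\le K$.

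We claim that for $0\le k\le K$ and $1\le i\le K$,
\[
 v_i(k)\ge-1,\qquad m_i(k)\ge m_{i+1}(k),\qquad m_i(k)\ge(1+\eps/4)\,m_{i+1}(k)\ \text{ if }S_i(k)>0 .
\]
This is clear for $k=0$. Suppose it holds at some $k<K$. Then (\ref{eq:rule}) applies to all $i\le K$, so the next increments of $S_0,\ldots,S_{K+1}$ lie in $[0,2]$. If the increment of $S_i$ is zero, then $m_i$ does not decrease and $m_{i+1}$ does not increase, and the inequalities for $i$ persist. Otherwise $m_i(k)>(1+\eps/2)m_{i+1}(k)$ by (\ref{eq:rule}). For $C_0\ge20$, this gives
\[
 m_i(k+1)\ge m_i(k)-2\ge(1+\eps/4)\big(m_{i+1}(k)+2\big),\qquad m_{i+1}(k+1)\le m_{i+1}(k)+2 .
\]
The claim follows.

Let $l\le K$ be the least positive index with $S_l(K)=0$. Then $S_i(K)>0$ for $i<l$, and the claim gives
\[
 K\le lM+K=\sum_{i=1}^lm_i(K)\le m_1(K)\sum_{i\ge0}(1+\eps/4)^{-i}\le\frac5\eps\,m_1(K).
\]
Since $|y_1(K)|\le1$, the theorem follows.
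\end{proof}

Here $M$ is independent of $n$, and $\mu$ may be arbitrarily large. If the second stage is removed, the remaining weights satisfy the uniform bound of Theorem~\ref{thm:string}. Since $M$ is not small, the example does not decide whether nonproportional weights are string stable for sufficiently small initial errors.

\section{Conclusion}\label{sect:conclusion}

This paper studies platoon centered MPC behind a leader of constant speed, in the saturated regime that long platoons enter even at small errors. For all weights in a fixed compact positive range, the one-step controller is string stable and within a constant factor of the infinite horizon optimum, uniformly in the platoon length. It is asymptotically optimal when a long platoon changes its spacing. The safety distance constraint is covered when the desired spacing has a positive margin at top speed and the initial errors are small relative to that margin. Longer horizons inherit these properties when their later stages are small and proportionally weighted, and they can lose the uniform bound otherwise. Bounds independent of $n$ remain open for a persistently maneuvering leader, for active safety constraints, for later stages of comparable weight, and for distributed solvers stopped after a fixed number of iterations.

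\end{document}
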